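# The Price of Sharp Sensitivity Bounds in Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An effect transported from an observational study can be wrong because the study is confounded, or because the target population differs in ways that the shared covariates do not explain. Zeng, Kennedy, Bodnar and Naimi (2023) allow for both failures, with parameters $\delta_1$ and $\delta_2$, and obtain an interval that is as easy to estimate as the effect itself. For binary outcomes this interval need not be sharp. We ask what it costs, statistically, to make it sharp. If both parameters are positive and the target lacks some source covariates, the sharp endpoints cannot be estimated uniformly consistently, even when all four nuisance functions of the transportation problem are known. Under Hölder conditions that restore consistency, we find the minimax rate, including its logarithmic factor. One estimator attains it for all $(\delta_1,\delta_2)$ simultaneously and adapts to smoothness. It rests on a multiscale bias correction that improves on the usual "$n\log n$" rate for nonsmooth functionals. As a by-product we obtain the exact rate for estimating the $L_1$ norm over a Hölder ball, closing the logarithmic gap of Lepski, Nemirovski and Spokoiny (1999).

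## 1 Introduction

A study is often run in one population and used to make decisions in another. Carrying its findings across requires that treatment be unconfounded in the source population and that conditional mean outcomes agree between source and target. The second requirement is especially doubtful when the target survey records only a subset $V$ of the source covariates $X$.

Zeng et al. (2023) developed efficiency theory for this setting, together with a sensitivity analysis in which the two requirements may fail by $\delta_1$ and $\delta_2$. Their interval for the target average treatment effect (ATE) is the usual transportation functional plus or minus $\delta_1+2\delta_2$, so its endpoints inherit double robustness. The outcomes in their application are binary. A person whose risk is below $\delta_1$ or $\delta_2$ cannot have it lowered by that much, and so the interval can be narrowed. We ask whether the narrower interval can be learned from data, and how fast.

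Using the range of the outcome to bound an effect goes back to Manski (1990). The closest identification result to ours is that of Wang (2026), who derives nested sharp envelopes under likelihood-ratio versions of the two violations. Bounds of this kind are nonsmooth functionals. They are usually estimated under margin conditions or after smoothing (Bonvini and Kennedy, 2022; Kallus, 2022; Levis et al., 2023).

Minimax theory without margin conditions has centered on a single nonsmooth integral, such as the $L_1$ norm of a $\beta$-smooth signal in white noise. Over Hölder balls, Lepski et al. (1999) proved the upper bound $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound smaller by a power of $\log n$. Cai and Low (2011) developed the polynomial approximation method in the sequence model. Han et al. (2020) showed that $(n\log n)^{-\beta/(2\beta+1)}$ is exact over Nikolskii–Besov balls with a finite integrability index, which excludes Hölder balls. To our knowledge, neither the exact Hölder rate nor a minimax rate for nested sharp bounds has been found.

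We first show that the sharp endpoints depend on features of the data that the transportation functional ignores. Even with its four nuisance functions known, the worst-case error is of order $\delta_1\wedge\delta_2$ however large the sample. We then prove that under Hölder conditions the minimax rate is

$$
\frac1{\log n}\left\{\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}}+\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+p}}\right\}.\tag{1}
$$

Here $d=\dim X$, $p=\dim V$, and $\beta$ is the smoothness of the outcome regression. The index $s$ is the smoothness in $V$ of the propensity score and of the law of the source-only covariates, whichever is smaller. Unlike in doubly robust estimation, smoothness of one nuisance function cannot compensate for roughness of another. The first term of (1) is smaller than $(n\log n)^{-\beta/(2\beta+d)}$ by the factor $(\log n)^{d/(2\beta+d)}$, and attaining it requires a new estimator.

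Section 2 gives the setup and Section 3 derives the sharp bounds. Section 4 contains the lower bounds and Section 5 the matching estimator. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Structure

We observe $n$ independent source records $(X,A,Y)$, with binary treatment $A$ and binary outcome $Y$. The covariates are $X=(V,W)\in[0,1]^p\times[0,1]^{d-p}$, where $1\le p\le d$. An independent sample of size $n_2\asymp n$ from the target records only $V$. Expectations in the source and target are written $\mathbb E_1$ and $\mathbb E_0$.

### 2.2 Effects of Interest

Let $Y^a\in\{0,1\}$ be the potential outcome under treatment $a$. The target means are $\theta_a=\mathbb E_0(Y^a)$, and the target ATE is $\theta_1-\theta_0$.

### 2.3 Nuisance Functions & Other Notation

Let $f_1$ and $f_0$ be the densities of $V$ in the source and target, and let $g(w\mid v)$ be the source density of $W$ given $V$. Zeng et al. (2023) use four nuisance functions:

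- the propensity score $\pi_a(x)=\mathbb P_1(A=a\mid X=x)$;
- the outcome regression $\mu_a(x)=\mathbb E_1(Y\mid X=x,A=a)$;
- the second regression $\tau_a(v)=\mathbb E_1\{\mu_a(X)\mid V=v\}$;
- the participation probability $\rho(v)$, which here is equivalent to $f_0(v)/f_1(v)$.

A function is $s$-smooth with radius $C_0$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $C_0$, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$. We write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$ and

$$
M_n(s,m)=(\log n/n)^{s/(2s+m)},\qquad r_n(s,m)=M_n(s,m)/\log n .
$$

The constants $c,C$ do not depend on $n$ and may change from line to line.

## 3 Identification

We work in the sensitivity model of Zeng et al. (2023). The following hold almost surely for $a=0,1$.

**Assumption 1.** In the source, $Y=Y^A$ and $\pi_a(X)>0$. Also $f_1>0$ wherever $f_0>0$.

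**Assumption 2.** $|\mathbb E_1(Y^a\mid X,A=1)-\mathbb E_1(Y^a\mid X,A=0)|\le\delta_1$.

**Assumption 3.** $|\mathbb E_0(Y^a\mid V)-\mathbb E_1(Y^a\mid V)|\le\delta_2$.

Define

$$
\begin{aligned}
\underline\tau_a(v)&=\mathbb E_1\big[\pi_a\mu_a+(1-\pi_a)(\mu_a-\delta_1)_+\mid V=v\big],&
\underline\theta_a&=\mathbb E_0\big[(\underline\tau_a(V)-\delta_2)_+\big],\\
\overline\tau_a(v)&=\mathbb E_1\big[\pi_a\mu_a+(1-\pi_a)\{(\mu_a+\delta_1)\wedge1\}\mid V=v\big],&
\overline\theta_a&=\mathbb E_0\big[(\overline\tau_a(V)+\delta_2)\wedge1\big].
\end{aligned}
$$

**Theorem 1.** *Under Assumptions 1–3, the identified set for $(\theta_0,\theta_1)$ is $[\underline\theta_0,\overline\theta_0]\times[\underline\theta_1,\overline\theta_1]$. The sharp interval for the ATE is therefore $[\underline\theta_1-\overline\theta_0,\ \overline\theta_1-\underline\theta_0]$.*

The endpoint $\underline\theta_a$ exceeds the lower bound of Zeng et al. (2023) by

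$$
\mathbb E_0\,\mathbb E_1\{(1-\pi_a)(\delta_1-\mu_a)_+\mid V\}+\mathbb E_0(\delta_2-\underline\tau_a)_+ .
$$

The gain thus comes from low-risk individuals and low-risk strata. The functional has an inner kink at $\mu_a=\delta_1$ and an outer kink at $\underline\tau_a=\delta_2$, with an average over $W$ between them.

Replacing $Y$ by $1-Y$ exchanges lower and upper endpoints, so we state results for $\underline\theta_a$. All our rates also hold for the ATE endpoints.

## 4 Minimax Lower Bounds

### 4.1 Known Nuisance Functions

When $(\mu_a,\pi_a,\tau_a,\rho)$ are known, the ATE interval of Zeng et al. (2023) is estimated by a sample mean. The sharp interval behaves differently.

**Theorem 2.** *Suppose $(\mu_a,\pi_a,\tau_a,\rho)$ are known and $f_0/f_1$ is bounded.*

*(i) Some estimator of $\underline\theta_a$ has root mean squared error at most $(\delta_1\wedge\delta_2)+Cn^{-1/2}$. If $V=X$, the first term can be dropped.*

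*(ii) Let $p<d$ and $\delta_1,\delta_2\in(0,1/2]$. There is a family of laws, all with the same infinitely differentiable $(\mu_a,\pi_a,\tau_a,\rho)$ and with $1/2\le g\le3/2$, over which*

$$
\inf_{\hat\theta}\sup_{\mathbb P}\ \mathbb E|\hat\theta-\underline\theta_a|\ \ge\ c\,(\delta_1\wedge\delta_2)\qquad\text{for every }n .
$$

*Here $c>0$ is absolute. Every law in the family satisfies $|\underline\tau_a-\delta_2|\ge c(\delta_1\wedge\delta_2)$ everywhere.*

This obstruction needs all three of $\delta_1>0$, $\delta_2>0$ and $V\ne X$. The last statement shows that a margin condition at the outer kink does not remove it. The cause is that $g(\cdot\mid v)$ can oscillate rapidly in $v$ in a way that changes the conditional spread of $\mu_a(X)$ and preserves its conditional mean. The inner kink converts this into an oscillation of $\underline\tau_a$, and the outer kink keeps the oscillation from averaging out.

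### 4.2 Hölder Models

Theorem 2 shows that some condition on $g$ is needed. Let $\mathcal P(\alpha,\beta,\gamma)$ be the set of laws such that, for $a=0,1$:

1. $f_1$, $g$ and $\pi_a$ take values in $[1/C_0,C_0]$, and $f_0\le C_0$;
2. $\mu_a$ is $\beta$-smooth on $[0,1]^d$;
3. for each $w$, the function $\pi_a(\cdot,w)$ is $\alpha$-smooth and $g(w\mid\cdot)$ is $\gamma$-smooth on $[0,1]^p$.

All radii equal $C_0$. No smoothness is imposed on $f_0$, $f_1$ or $\rho$. Put $s=\alpha\wedge\gamma$ if $p<d$, and $s=\alpha$ if $p=d$.

**Theorem 3.** *Fix $\alpha,\beta,\gamma>0$ and $\delta_1,\delta_2\in(0,1/2]$, and let $C_0$ be sufficiently large. Then for large $n$,*

$$
\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P(\alpha,\beta,\gamma)}\big\{\mathbb E(\hat\theta-\underline\theta_a)^2\big\}^{1/2}\ \ge\ c\,\{r_n(\beta,d)+r_n(s,p)\}.
$$

*The bound holds even if $f_0$ and $f_1$ are known.*

The second term dominates when $s/p<\beta/d$. It remains even when $\mu_a$ and $\tau_a$ are known, in which case the doubly robust estimator of the transportation functional has no remainder at all. The proof applies the moment-matching method of Lepski et al. (1999) and Cai and Low (2011) to perturbations of $\mu_a$, $\pi_a$ and $g$ in turn.

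## 5 Higher-Order Estimation

Two difficulties stand in the way of matching Theorem 3. First, the known bound for polynomial approximation at a single bandwidth is $(n\log n)^{-\beta/(2\beta+d)}$, which is too large. Second, the inner kink can leave $\underline\tau_a$ merely Lipschitz, however smooth $\mu_a$, $\pi_a$ and $g$ are, so we cannot treat $\underline\tau_a$ as an $s$-smooth regression function. We address these in turn.

### 5.1 Multiscale Bias Correction

Let $t\in\mathbb R^r$ be unknown, with $r\le2$, and let $F:\mathbb R^r\to[0,1]$ be 2-Lipschitz. Fix $k\ge2$, $s_0>0$ and $\varepsilon\in(0,1)$. For an integer $L$ put $J=\lceil s_0^{-1}\log_2L\rceil$. Suppose we have $2L$ independent copies of a vector of estimators $(T_0,\dots,T_J)$ satisfying, for a known $M>0$,

$$
|\mathbb ET_j-t|\le M2^{-js_0},\qquad \|T_j-t\|_k\le M2^{jd/2},\qquad 0\le j\le J.\tag{2}
$$

In our application $T_j$ is a local polynomial fit whose bandwidth halves with each increase in $j$. Set $R=3e^k$, $A_0=R+1+2^{s_0}$ and $\Omega=c_1L$, where $c_1$ is a small constant chosen in the proof.

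**Step 1 (localize).** Let $\tilde t$ be the coordinatewise median of $T_0$ over the first $L$ copies. Define

$$
G(u)=\min\{1,(R+1-|u|)_+\}\ \frac{F(\tilde t+Mu)-F(\tilde t)}{M}.
$$

**Step 2 (remove high frequencies).** Fix a smooth function $\kappa$ supported in the unit ball, with $\kappa(0)=1$. Put

$$
b(\omega)=(2\pi)^{-r}\kappa(\omega/\Omega)\int G(u)e^{-i\omega\cdot u}\,du .
$$

**Step 3 (estimate each exponential scale by scale).** Define the increments $\Delta_0=(T_0-\tilde t)/M$ and $\Delta_j=(T_j-T_{j-1})/M$. Set

$$
x_j=A_0\Omega\,2^{-js_0},\qquad D_j=\lceil e^2x_j+4\log L\rceil .
$$

Assign $D_j$ of the remaining copies to scale $j$, using different copies for different scales, and form

$$
\hat e_j(\omega)=\sum_{l=0}^{D_j}\frac{i^l}{l!}\,\big(\omega\cdot\Delta_j^{(1)}\big)\cdots\big(\omega\cdot\Delta_j^{(l)}\big).
$$

The estimator $\hat F$ is the truncation to $[-1,2]$ of

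$$
\check F=F(\tilde t)+M\,\mathrm{Re}\int b(\omega)\prod_{j=0}^J\hat e_j(\omega)\,d\omega .
$$

**Lemma 1.** *For a suitable $c_1$ and all large $L$, we have $\sum_jD_j\le L$ and*

$$
|\mathbb E\hat F-F(t)|\le C\big(M/L+e^{2\varepsilon L}M^2+e^{-L}\big),\qquad
\|\hat F-F(t)\|_k\le C\big(e^{\varepsilon L}M+e^{-L}\big).
$$

*The constants and the threshold for $L$ depend only on $(k,s_0,d,\varepsilon)$.*

With $L\approx\log n$, the bias falls by a factor of $\log n$ and the noise grows by $n^\varepsilon$. Averaging over locations then removes the noise.

Trigonometric approximation appears in Lepski et al. (1999), and localization by a pilot estimate in Han et al. (2020). Products of independent copies are the classical unbiased estimators of powers, and telescoping across resolutions is familiar from multilevel Monte Carlo (Giles, 2008). The new step is to factor the exponential across bandwidths and give each factor its own degree. Fine-scale increments are very noisy, but their means are small, so they need only a low degree. Scale $j$ contributes about $(j+1)D_j$ to the logarithm of the noise, and these contributions sum to $O(\Omega)$. A common degree of order $\Omega$ would make the noise too large.

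### 5.2 Estimators of the Sharp Bounds

Suppose $\alpha,\beta,\gamma$ lie in a known range $[s_0,s_1]$. Fix $\eta>0$ smaller than both $s_0/(2s_0+d)$ and $d/(4s_1+2d)$. Set

$$
\varepsilon=\eta/(4d),\qquad k=\lceil4/\varepsilon\rceil,\qquad L=\lceil\log n\rceil,\qquad N=n/(8L).
$$

Draw $4L$ disjoint blocks from the source sample, with independent Poisson$(N)$ sizes. In the exponentially unlikely event that the sample runs out, report zero.

There is one tuning parameter $M$, taken from the set $\mathcal M$ of powers of two in $[n^{-1/2+\eta},n^{-\eta}]$. For a regression on $m$ covariates, put $h=(NM^2)^{-1/m}$. Let $T_j$ be the local polynomial fit at a given point, computed from one block with bandwidth $2^{-j}h$ as specified in Appendix E. Apply Section 5.1 to $2L$ blocks, with a fixed multiple of $M$ in place of $M$. We call the result the *corrected fit* of $F$. Write $\Lambda_\delta(t)=(t-\delta)_+\wedge1$.

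When $p<d$, the estimator has three stages.

1. Using the first $2L$ blocks, regress $Y$ on $X$ among those with $A=a$. Let $\hat\mu(x)$ and $\hat\nu(x)$ be the corrected fits of $\Lambda_0$ and $\Lambda_{\delta_1}$.
2. For each $v$, use the other $2L$ blocks to regress the pseudo-outcome
$$
H^v=I(A=a)\,\hat\mu(v,W)+I(A\ne a)\,\hat\nu(v,W)
$$
on $V$. Let $\hat\lambda(v)$ be the corrected fit of $\Lambda_{\delta_2}$ at the point $v$.
3. Let $\hat\theta(M)$ be the average of $\hat\lambda(V)$ over the target sample.

The pseudo-outcome is evaluated at the fixed point $v$ and not at the record's own $V$, as in partial means (Newey, 1994). Its regression on $V$ is therefore $s$-smooth, which resolves the second difficulty.

When $p=d$, we replace the first two stages by a single corrected fit with $t=(\mu_a(x),\pi_a(x))$ and

$$
F(t)=\Lambda_{\delta_2}\big[\Lambda_0(t_2)\Lambda_0(t_1)+\{1-\Lambda_0(t_2)\}\Lambda_{\delta_1}(t_1)\big].
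$$

Finally, we select $M$ by the method of Lepski (1990). For a large constant $C_*$, intersect the intervals $\hat\theta(M)\pm C_*M/\log n$ in decreasing order of $M$, for as long as the intersection is nonempty. Report the midpoint of the last nonempty intersection, truncated to $[0,1]$. Do this for each $\delta=(\delta_1,\delta_2)$ in a grid of mesh $n^{-1/2}$, and use the nearest grid point for other $\delta$. Call the result $\hat\theta_\delta$.

**Theorem 4.** *For all $\alpha,\beta,\gamma\in[s_0,s_1]$ and large $n$,*

$$
\sup_{\mathbb P\in\mathcal P(\alpha,\beta,\gamma)}\Big\{\mathbb E\sup_{\delta\in[0,1]^2}\big(\hat\theta_\delta-\underline\theta_a(\delta)\big)^2\Big\}^{1/2}\ \le\ C\,\{r_n(\beta,d)+r_n(s,p)\}.
$$

Under the conditions of Theorem 3, the minimax rate is therefore exactly (1). Not knowing the smoothness costs only a constant factor. So does estimating the whole sensitivity surface, which is what one needs to find the values of $\delta$ that overturn a conclusion.

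**Remark 1.** With only one violation, smoothness of the propensity score can be dispensed with. If $\delta_1=0$, then $\hat\nu=\hat\mu$ and $H^v$ does not involve $A$, so the proof never uses $\alpha$. If $\delta_2=0$ and $\rho$ is known, average $(f_0/f_1)(V)\{I(A=a)Y+I(A\ne a)\hat\nu(X)\}$ over fresh source records. By Lemma 3 in the appendix, with $M\asymp M_n(\beta,d)$, this has error $O\{r_n(\beta,d)\}$ without any smoothness of $\pi_a$ or $g$.

The same arguments settle the classical one-kink problem.

**Corollary 1.** *In the white noise model $dY=f\,dx+n^{-1/2}dB$ on $[0,1]^d$, the minimax root mean squared error for $\int|f|$ over a $\beta$-smooth Hölder ball is of exact order*

$$
n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)} .
$$

## 6 Discussion

Sharpening the interval of Zeng et al. (2023) changes the statistical problem. Their ATE endpoints depend smoothly on four nuisance functions, whose errors enter through products. The sharp endpoints also depend on the law of the source-only covariates, and their rate is set by the hardest individual regression.

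Several questions remain. Our lower bound is for fixed $\delta$, and the rate may improve when $\delta$ shrinks with $n$. Margin conditions combined with smoothness may allow faster rates, which we have not determined. The estimator needs an upper bound on $C_0$ and has large constants. It establishes what is attainable, and we have not studied it numerically. Its analysis uses only that the two truncation maps are Lipschitz, so it should also be useful for other nested bounds.

# Appendix

## A Proof of Theorem 1

Let $\nu_a(x)=\mathbb E_1(Y^a\mid X=x,A\ne a)$ and $\lambda_a(v)=\mathbb E_0(Y^a\mid V=v)$. Both take values in $[0,1]$. Assumptions 2 and 3 say exactly that

$$
|\nu_a-\mu_a|\le\delta_1,\qquad \big|\lambda_a-\mathbb E_1\{\pi_a\mu_a+(1-\pi_a)\nu_a\mid V\}\big|\le\delta_2 .
$$

Hence $\nu_a\ge(\mu_a-\delta_1)_+$ and $\lambda_a\ge(\underline\tau_a-\delta_2)_+$, and equality in both is feasible. The upper endpoint is symmetric. The constraints are convex, so $\theta_a=\mathbb E_0\lambda_a$ takes every intermediate value.

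It remains to realize arbitrary feasible pairs for the two arms jointly. In the source, keep the observed law, set $Y^A=Y$, and draw $Y^{1-A}$ as Bernoulli with mean $\nu_{1-A}(X)$. In the target, draw $Y^0$ and $Y^1$ independently given $V$, with means $\lambda_0(V)$ and $\lambda_1(V)$. ∎

## B Proof of Theorem 2

**Part (i).** Since $0\le\tau_a-\underline\tau_a\le\delta_1$, the target average of $(\tau_a-\delta_2)_+$ has bias at most $\delta_1$. The source average of $(f_0/f_1)\{\pi_a\mu_a+(1-\pi_a)(\mu_a-\delta_1)_+\}$ is unbiased for $\mathbb E_0\underline\tau_a$, so its bias is at most $\delta_2$. Both have variance $O(1/n)$. If $V=X$, then $\underline\tau_a$ is known, and we average $(\underline\tau_a-\delta_2)_+$ over the target sample.

**A base law.** The following law $\mathbb P^\circ$ is also used in Appendix C. Take $f_0=f_1=g=1$, $\pi_a=1/2$ and $\mu_{1-a}=1-\delta_2/2$. The last choice forces $\overline\theta_{1-a}=1$ in all our constructions, so the lower bounds also apply to the ATE endpoints. Put

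$$
\phi(y)=\tfrac12y+\tfrac12(y-\delta_1)_+,\qquad \ell=\tfrac1{12}\min(1,\delta_2/\delta_1).
$$

Fix three disjoint closed intervals in $[0,1]$, each of length $\ell$. Let $\mu_a(x)=\mu^\circ(w_1)$, where $\mu^\circ:[0,1]\to(0,1)$ is infinitely differentiable and equals $\delta_1/2$, $\delta_1$ and $3\delta_1/2$ on the three intervals. On these intervals $\phi(\mu^\circ)$ equals $\delta_1/4$, $\delta_1/2$ and $\delta_1$.

Such functions $\mu^\circ$ form a convex set, so the possible values of $\int\phi(\mu^\circ)$ form an interval. Its infimum is $7\ell\delta_1/4<\delta_2$, and its supremum is at least $(1-3\ell)\phi(1)\ge9/16$. We can therefore arrange either

$$
\int\phi(\mu^\circ)=\delta_2\qquad\text{or}\qquad\int\phi(\mu^\circ)=\delta_2+\tfrac1{32}.\tag{3}
$$

Let $b_1,b_2,b_3$ be smooth functions supported on the three intervals, with values in $[0,1]$ and integral $\ell/2$. Put $\chi=b_1/2-b_2+b_3/2$. Then $|\chi|\le1$ and

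$$
\int\chi=\int\chi\mu^\circ=0,\qquad \int\chi\,\phi(\mu^\circ)=\zeta:=\frac{\delta_1\wedge\delta_2}{192}.
$$

Make the first choice in (3). For any function $\Xi(v)$ with $|\Xi|\le1/2$, replace $g$ by

$$
g(w\mid v)=1+\Xi(v)\chi(w_1).\tag{4}
$$

This leaves all four nuisance functions unchanged, while $\underline\tau_a=\delta_2+\zeta\Xi$ and $\underline\theta_a=\zeta\int\Xi_+$.

**Part (ii).** We use a fine-partition argument in the manner of Robins and Ritov (1997). Divide $[0,1]^p$ into $K$ cells of equal volume. Let $\Xi$ be constant on each cell, with independent uniform signs. Its magnitude is $1/2$ under one prior and $1/4$ under the other. In both cases $|\underline\tau_a-\delta_2|\ge\zeta/4$.

With probability at least $1-n^2/K$, the source values of $V$ fall in distinct cells. Given any such values, both mixtures coincide with the base law. As $K\to\infty$, the total variation distance between the mixtures thus tends to zero, while $\underline\theta_a$ concentrates at $\zeta/4$ and $\zeta/8$ respectively. Over the union of these families, the minimax absolute error is at least $\zeta/16$. ∎

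## C Proof of Theorem 3

We use the following consequence of Bernstein's theorem on polynomial approximation of $|x|$ (Lepski et al., 1999; Cai and Low, 2011). For each $D\ge1$ there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ whose first $D$ moments agree and which satisfy $\int|x|\,d(\Pi_1-\Pi_0)\ge c/D$. Since their means agree, the same holds for $x_+$, with $c$ halved. Take $D=\lceil e^2\log n\rceil$.

**Perturbations.** Let $U$ denote $X$ or $V$, with dimension $m$, and let $\sigma>0$ be a smoothness index. Divide a fixed cube in $[0,1]^m$ into $K$ cells of side $h$, with corners $u_j$, where

$$
h\asymp(\log n/n)^{1/(2\sigma+m)},\qquad nh^{2\sigma+m}\le\log n .
$$

Fix a nonzero smooth function $B$, with values in $[0,1]$ and compact support in $(0,1)^m$. For $\xi\in[-1,1]^K$ put

$$
\Xi(u)=c_0h^\sigma\sum_{j=1}^K\xi_jB\{(u-u_j)/h\}.
$$

This function is $\sigma$-smooth with radius $O(c_0)$. Let $\mu^*\in(0,1)$ solve $\phi(\mu^*)=\delta_2$. We use four families, with all unspecified components as in the base law.

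- **Outcome, $p<d$.** Take $(U,\sigma)=(X,\beta)$ and the second choice in (3). Place the cube where $\mu^\circ=\delta_1$, and let $\mu_a=\mu^\circ+\Xi$. For large $n$ we have $\underline\tau_a>\delta_2$ everywhere, so $\underline\theta_a=\frac1{32}+\frac12\int\Xi+\frac12\int\Xi_+$.
- **Outcome, $p=d$.** Take $(U,\sigma)=(X,\beta)$ and $\mu_a=\mu^*+\Xi$. For large $n$, $\underline\theta_a=\phi'(\mu^*+)\int\Xi_+$, and the right derivative $\phi'(\mu^*+)$ is at least $1/2$.
- **Propensity.** Take $(U,\sigma)=(V,\alpha)$, $\mu_a=\mu^*$ and $\pi_a=1/2+\Xi$. Then $\underline\theta_a=(\mu^*\wedge\delta_1)\int\Xi_+$.
- **Covariates, $p<d$.** Take $(U,\sigma)=(V,\gamma)$ and use (4). Then $\underline\theta_a=\zeta\int\Xi_+$.

For $C_0$ large and $c_0$ small, each family lies in $\mathcal P(\alpha,\beta,\gamma)$. The target law is the same throughout.

In each family, the likelihood ratio of one source record $Z$ against $\xi=0$ is $1+\Xi(U)S(Z)$. Here $S$ is bounded and, when $\xi=0$, has mean zero given $U$. In the two outcome families, $S=I(A=a)(Y-\mu)/\{\mu(1-\mu)\}$, where $\mu$ is the unperturbed regression. In the other two, $S=4I(A=a)-2$ and $S=\chi(W_1)$. Choose $c_0\le1/\|S\|_\infty$, and draw the $\xi_j$ independently from $\Pi_0$ or from $\Pi_1$.

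**Indistinguishability.** Condition on $U_1,\dots,U_n$, whose law does not depend on $\xi$. Both mixtures then factor over cells. Suppose cell $j$ contains $n_j$ records. Its likelihood ratio is $\prod_i(1+\xi_jz_i)$, where, when $\xi=0$, the $z_i$ are independent, centered and bounded by $h^\sigma$.

Expand this product. Terms of degree at most $D$ cancel between the two mixtures, and distinct products of the $z_i$ are orthogonal. The total variation distance in the cell is therefore at most $\{\sum_{l>D}\binom{n_j}{l}h^{2\sigma l}\}^{1/2}$. Since $\mathbb E\binom{n_j}{l}\le(nh^m)^l/l!$, summing over cells and applying Jensen's inequality gives

$$
\mathrm{TV}\le K\Big\{\sum_{l>D}\frac{(\log n)^l}{l!}\Big\}^{1/2}\le Ke^{-D/2}\to0.\tag{5}
$$

Here we used $(\log n)^l/l!\le(e\log n/l)^l\le e^{-l}$ for $l>D$, and $K=O(n)$.

**Separation.** In each family, $\underline\theta_a$ is a constant plus a multiple of $\int\Xi$ plus a fixed positive multiple of $\int\Xi_+$. Moreover,

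$$
\int\Xi_+=c_0h^{\sigma+m}\Big(\int B\Big)\sum_j(\xi_j)_+ .
$$

The two prior means of $\underline\theta_a$ therefore differ by some $\Gamma\ge ch^\sigma/D\ge c\,r_n(\sigma,m)$. The prior standard deviations are $O(h^\sigma K^{-1/2})=o(\Gamma)$, because $K$ grows polynomially in $n$.

An estimator within $\Gamma/4$ of $\underline\theta_a$ with probability at least $2/3$ throughout the family would give a test with total error at most $2/3+o(1)$. This contradicts (5). Each family thus gives the lower bound $c\,r_n(\sigma,m)$, and taking the largest proves the theorem. ∎

## D Proof of Lemma 1

**The pilot.** By Chebyshev's inequality, a coordinate of $T_0$ errs by more than $2e^kM$ with probability at most $(2e^k)^{-2}$. The median does so only if at least half of the copies do, which has probability at most $2^L(2e^k)^{-L}=e^{-kL}$. Hence the event $\mathcal E=\{|\tilde t-t|\le RM\}$ fails with probability at most $2e^{-kL}$.

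Until the last paragraph, condition on a pilot in $\mathcal E$. Put $u=(t-\tilde t)/M$ and $d_j=\mathbb E\Delta_j$. Then $F(t)=F(\tilde t)+MG(u)$, and (2) gives

$$
|d_j|\le A_02^{-js_0},\qquad\|\Delta_j\|_k\le A_02^{jd/2},\qquad\Big|\sum_jd_j-u\Big|\le2^{-Js_0}\le\frac1L.\tag{6}
$$

**Choice of $c_1$.** Put $a_0=s_0+d/2$. Since $\sum_j(j+1)2^{-js_0}<\infty$ and $J=O(\log L)$,

$$
\sum_{j=0}^J\{x_j+D_j+a_0jD_j\}\le C_1(\Omega+\log^3L),\tag{7}
$$

with $C_1\ge1$ independent of $c_1$. Take $c_1=\varepsilon/(2C_1)$. Then $\sum_jD_j\le L$ for large $L$.

**Approximation.** The function $G$ is $C$-Lipschitz, bounded by $C$, and supported in a fixed ball. Let $G_\Omega(y)=\int b(\omega)e^{i\omega\cdot y}d\omega$. This is the convolution of $G$ with a kernel whose integral is one and whose first absolute moment is $C/\Omega$. Therefore

$$
\|G_\Omega-G\|_\infty\le C/L,\qquad\int|b|\le CL^2.\tag{8}
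$$

**Bias.** Let $|\omega|\le\Omega$. By independence of the copies, $\mathbb E\hat e_j(\omega)$ is the Taylor polynomial of degree $D_j$ for $e^{i\omega\cdot d_j}$. Since $|\omega\cdot d_j|\le x_j\le D_j/e^2$,

$$
|\mathbb E\hat e_j(\omega)-e^{i\omega\cdot d_j}|\le\frac{x_j^{D_j+1}}{(D_j+1)!}\le e^{-D_j}\le L^{-4}.
$$

Different scales are independent, and each exponential has modulus one. For large $L$ it follows that

$$
\Big|\mathbb E\prod_j\hat e_j(\omega)-e^{i\omega\cdot\sum_jd_j}\Big|\le(1+L^{-4})^{J+1}-1\le L^{-3}.
$$

Integrating against $b$ and using (6) and (8), we obtain

$$
|\mathbb E\check F-F(t)|\le M\Big\{CL^{-1}+\Big|G_\Omega\Big(\sum_jd_j\Big)-G(u)\Big|\Big\}\le CM/L .
$$

**Noise.** The $L_k$ norm of a product of independent variables is the product of their norms. By (6),

$$
\|\hat e_j(\omega)\|_k\le\sum_{l=0}^{D_j}\frac{(2^{a_0j}x_j)^l}{l!}\le2^{a_0jD_j}e^{x_j}.
$$

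Minkowski's inequality, (7) and (8) now give

$$
\|\check F-F(t)\|_k\le CM\big\{1+L^2\exp(\varepsilon L/2+C_1\log^3L)\big\}\le CMe^{\varepsilon L}.
$$

**Truncation.** Since $F(t)\in[0,1]$, truncation to $[-1,2]$ does not increase the distance to $F(t)$. It also satisfies $|\hat F-\check F|\le\{\check F-F(t)\}^2$, so it adds at most $CM^2e^{2\varepsilon L}$ to the bias. Off $\mathcal E$ we have $|\hat F-F(t)|\le2$, which contributes at most $Ce^{-L}$ to either bound. ∎

## E Proof of Theorem 4

We first record a standard bound for local polynomials. Consider a Poisson process on $[0,1]^m$, $m\le d$, with intensity between $N/C$ and $CN$. Its points carry conditionally independent responses bounded by 2. The regression function $t$ is $\sigma$-smooth with radius $C$, where $\sigma\in[s_0,s_1]$.

For a point $u$ and a bandwidth $h\le1$, use the cube of side $h$ whose lower corner has coordinates $\min(u_i,1-h)$. Rescale it to the unit cube, and fix a Lebesgue-orthonormal basis for the polynomials of degree at most $\lceil s_1\rceil$. Call the design *good* if the cube contains at least $cNh^m$ points and their empirical Gram matrix has least eigenvalue at least $c$. Let $T$ be the least squares fit at $u$ if the design is good, and zero otherwise.

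**Lemma 2.** *If $c$ is small enough and $Nh^m\ge1$, then*

$$
|\mathbb ET-t(u)|\le C(h^\sigma+e^{-c'Nh^m}),\qquad\|T-t(u)\|_k\le C\{h^\sigma+(Nh^m)^{-1/2}\}.
$$

*Proof.* The rescaled design density is bounded below, and hence so is the population Gram matrix. By the Poisson tail bound and Hoeffding's inequality, the design fails to be good with probability at most $Ce^{-c'Nh^m}$.

On a good design with $N_u$ points, $T$ is a weighted sum of responses. The weights are bounded by $C/N_u$ and reproduce polynomials. Taylor's theorem bounds the conditional bias by $Ch^\sigma$, and Hoeffding's inequality bounds the conditional $L_k$ norm of the noise by $CN_u^{-1/2}$. ∎

**Lemma 3.** *Let $t$ consist of one or two regression functions as above, and let $\hat F(u)$ be the corrected fit of $F$. Suppose $M\in\mathcal M$ and $M\ge M_n(\sigma,m)$. Let $Q$ be a measure on $[0,1]^m$ whose marginal in the last coordinate has density at most $C$. Then for large $n$,*

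$$
\sup_u\big|\mathbb E\hat F(u)-F\{t(u)\}\big|\le\frac{CM}{\log n},\qquad
\Big\|\int(\hat F-\mathbb E\hat F)\,dQ\Big\|_k\le Cn^{-\varepsilon}M .
$$

*Proof.* With $h=(NM^2)^{-1/m}$, the conditions on $M$ give

$$
Nh^m=M^{-2}\ge n^{2\eta},\qquad h^\sigma\le CM,\qquad h\le n^{-\eta/d}=n^{-4\varepsilon}.
$$

Also $2^J$ is at most a power of $\log n$. Lemma 2 at the bandwidths $2^{-j}h$ therefore gives (2), with a fixed multiple of $M$. Lemma 1 then yields the bias bound, since $n^{2\varepsilon}M\le n^{-\eta/2}$ and $e^{-L}\le1/n$. It also yields $\|\hat F(u)-\mathbb E\hat F(u)\|_k\le Cn^\varepsilon M$.

Cut the cube into slabs of width $2h$ in the last coordinate. The centered integral over one slab has $L_k$ norm at most $Chn^\varepsilon M$. The fit $\hat F(u)$, including its pilot, uses only points within sup-distance $h$ of $u$. By the Poisson property, the integrals over odd slabs are independent, and so are those over even slabs.

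For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum Z_i\|_k\le C(\sum\|Z_i\|_k^2)^{1/2}$. There are $O(1/h)$ slabs, so the total is at most $Ch^{1/2}n^\varepsilon M\le Cn^{-\varepsilon}M$. ∎

**A fixed tuning parameter.** Let $M^*=M_n(\beta,d)\vee M_n(s,p)$. By the choice of $\eta$, for large $n$ it lies in $[n^{-1/2+\eta},n^{-\eta}/2]$. We may analyze the estimator as though source records never ran out, since this changes it only on an event of probability $e^{-cn}$.

We claim that for each $\delta$ and each $M\in\mathcal M$ with $M\ge M^*$,

$$
|\hat\theta(M)-\underline\theta_a|\le\frac{C_2M}{\log n}+Z,\qquad\text{where }\|Z\|_k\le Cn^{-\varepsilon}M.\tag{9}
$$

The constants are uniform over $\delta$, the model, and $\alpha,\beta,\gamma\in[s_0,s_1]$.

Since $\hat\lambda$ is bounded, the target average differs from $\int\hat\lambda f_0$ by at most $Cn^{-1/2}\le Cn^{-\varepsilon}M$ in $L_k$. If $p=d$, then (9) follows from Lemma 3 with $\sigma=\alpha\wedge\beta$.

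Suppose $p<d$, and define

$$
t_v(v')=\int\big[\pi_a(v',w)\hat\mu(v,w)+\{1-\pi_a(v',w)\}\hat\nu(v,w)\big]\,g(w\mid v')\,dw .
$$

Given the first-stage data, $t_v$ is the regression of $H^v$ on $V$. For each $w$, the functions $\pi_ag$ and $(1-\pi_a)g$ are $s$-smooth in $v'$. The factors $\hat\mu(v,w)$ and $\hat\nu(v,w)$ are bounded and do not involve $v'$. Hence $t_v$ is $s$-smooth, with a radius that depends on neither $v$ nor the data. Write $\tilde\tau(v)=t_v(v)$.

The proof of Lemma 3 uses only pointwise bounds and locality, so it remains valid when the response depends on the evaluation point. Applying it conditionally on the first stage gives

$$
\Big|\int\{\hat\lambda-\Lambda_{\delta_2}(\tilde\tau)\}f_0\Big|\le\frac{CM}{\log n}+Z',\qquad\|Z'\|_k\le Cn^{-\varepsilon}M .
$$

Next fix $v$. Apply Lemma 3 to $\hat\mu$ and $\hat\nu$, using the measures on $\{v\}\times[0,1]^{d-p}$ with densities $\pi_ag$ and $(1-\pi_a)g$. These are admissible because the last coordinate belongs to $W$. We obtain, uniformly in $v$,

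$$
|\mathbb E\tilde\tau(v)-\underline\tau_a(v)|\le\frac{CM}{\log n},\qquad\|\tilde\tau(v)-\mathbb E\tilde\tau(v)\|_k\le Cn^{-\varepsilon}M .
$$

Finally, $\underline\theta_a=\int\Lambda_{\delta_2}(\underline\tau_a)f_0$ and $\Lambda_{\delta_2}$ is 1-Lipschitz. Minkowski's inequality completes the proof of (9).

**Adaptation and uniformity.** Take $C_*=C_2+1$. By Markov's inequality and $k\varepsilon\ge4$,

$$
\mathbb P(Z>M/\log n)\le(Cn^{-\varepsilon}\log n)^k\le n^{-3}
$$

for large $n$. There are $O(n\log n)$ grid pairs $(\delta,M)$. So with probability at least $1-1/n$, every interval with $M\ge M^*$ contains the corresponding $\underline\theta_a(\delta)$.

Let $M^\dagger\le2M^*$ be the smallest element of $\mathcal M$ that is at least $M^*$. On the event above, the intersection remains nonempty through $M^\dagger$. The reported midpoint and $\underline\theta_a(\delta)$ then both lie in the interval for $M^\dagger$, so they differ by at most $4C_*M^*/\log n$.

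The endpoint is 1-Lipschitz in each of $\delta_1$ and $\delta_2$, so passing from the grid to all $\delta$ costs $O(n^{-1/2})$. The exceptional event adds at most $n^{-1/2}$ to the root mean squared error. Both terms are $o(M^*/\log n)$. ∎

## F Proof of Corollary 1

For the upper bound, use auxiliary Gaussian noise to split the observation into $2L$ independent copies, each with noise level $(2L/n)^{1/2}$. Let $T_j$ be the value at $u$ of the projection of one copy onto polynomials on the cube of side $2^{-j}h$. These estimators satisfy the bounds of Lemma 2, and white noise is independent over disjoint sets. Lemma 3 therefore applies, with $Q$ equal to Lebesgue measure, $M\asymp M_n(\beta,d)$ and $F(t)=\{|t|/(C_0\vee1)\}\wedge1$. It gives error $O\{r_n(\beta,d)\}$.

For the lower bound, take $f=\Xi$ from Appendix C, with $\sigma=\beta$, $m=d$ and $c_0$ small. Then $\int|f|=2\int\Xi_+-\int\Xi$. The cells yield independent sufficient statistics distributed as $N(\vartheta\xi_j,1)$, where $\vartheta^2\le nh^{2\beta+d}\le\log n$. In one cell, the squared $L_2$ distance between the two mixture likelihood ratios, relative to $N(0,1)$, is

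$$
\sum_{l>D}\frac{\vartheta^{2l}}{l!}\Big\{\int x^l\,d(\Pi_1-\Pi_0)\Big\}^2\le4\sum_{l>D}\frac{(\log n)^l}{l!}.
$$

Thus (5) holds, and the separation argument of Appendix C applies unchanged. ∎
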